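# Sharp Turnpike Bounds for Early Exits: Finite-Depth Turnpikes in ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-exit networks are commonly trained on a weighted sum of the losses at all exits. Püttschneider, Heilig, Fischer and Faulwasser recently proved that, under a reachability assumption, a near-optimal ResNet has $O(1/\varepsilon)$ exits with cross-entropy above $\varepsilon$, whatever its depth. We show that fully connected ResNets reach the turnpike after a number of exits that does not depend on $\varepsilon$. For $D$ samples, $C$ classes, width $d\ge 2C$ and normalized optimal cost $V$, the combined weighted loss after the first $O(\sqrt{VD}/d+\log d)$ exits is at most the optimization error. No reachability assumption is needed. A lower bound for two classes shows that the resulting count of high-loss exits is optimal, up to constants and the additive $\log d$. If the residual blocks may also read the input, the turnpike becomes exponential and yields a test error bound independent of the total depth.

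## 1 Introduction

Classifiers attached to hidden layers supply a training signal throughout a deep network [16]. They also allow inference to stop once a prediction is confident [22], which counteracts *overthinking* [15]. When all exits are trained together, their losses form the stage cost of an optimal control problem. The question of how deep a sample must travel then becomes a question about the *turnpike* of that problem.

Püttschneider et al. [19] developed this viewpoint and bounded the number of exits with loss above $\varepsilon$ independently of the depth. Their bound assumes a reference network with exponentially decaying loss. It diverges like $1/\varepsilon$, and it does not locate the high-loss exits. The divergence matters for inference, because correct exiting needs very small losses. As a result, their proof gives an exit depth exponential in the sample size, even as the optimization error tends to zero.

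In this work, we apply optimality at every exit. The key observation is that the mistakes left at any exit can be repaired without raising the loss, in a number of blocks proportional to that loss. Our contributions are:

- A finite-depth loss turnpike for every consistently labeled dataset and every width $d\ge C+2$ (Theorem 3.1), with consequences for exit rules (Corollary 3.3).
- A matching lower bound, which holds for all near-optimal networks on datasets satisfying the assumption of [19] (Theorem 4.1 and Corollary 4.2).
- An exponential turnpike and a test-time guarantee for blocks that read the input (Theorem 4.3 and Corollary 4.4).

## 2 Preliminaries

### 2.1 Early-Exiting ResNets

The training set consists of $D$ samples $(x^{(i)},y^{(i)})\in\mathbb R^{d_{\rm in}}\times\{1,\dots,C\}$, with $C\ge2$. Throughout, the data are *consistent*: equal inputs have equal labels. We study the architecture for which [19] verifies its assumption,

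$$
x_0=Ex,\qquad x_{k+1}=x_k+W_k\,\sigma(A_kx_k+b_k),\qquad \hat y_k=T_kx_k. \tag{1}
$$

Here $\sigma$ is the ReLU, $A_k,W_k\in\mathbb R^{d\times d}$, and the heads are $T_k\in\mathbb R^{C\times d}$.

The exits sit at arbitrary depths $0\le k_1<\dots<k_n=N$, where the final output counts as an exit. Let $L_j$ be the average cross-entropy at exit $j$. For $\gamma\in(0,1]$, joint training minimizes

$$
J_N(\mathbf w)=\sum_{j=1}^n\omega_jL_j,\qquad \omega_1=\dots=\omega_{n-1}=\gamma,\quad\omega_n=1,
$$

over all parameters $\mathbf w$. We set $V=\gamma^{-1}\inf J_N$ and call $\mathbf w$ *$\delta$-suboptimal* if $J_N(\mathbf w)\le\gamma V+\delta$.

An output *fits* a sample if the logit of its label is strictly the largest. It *separates* if it fits all training samples. With $\lambda=(\log2)/D$, we have two elementary facts.

- **(F1)** An unfitted sample has loss at least $\log 2$. Hence an output with average loss $L$ leaves at most $L/\lambda$ samples unfitted.
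- **(F2)** Multiplying the logits by $t\to\infty$ sends the loss of every fitted sample to zero.

### 2.2 The Loss Turnpike

Let $\mathcal Q_\varepsilon=\{j:L_j>\varepsilon\}$. The analysis in [19] starts from the following hypothesis, which implies consistency.

**Assumption 2.1 (Exponential loss decay).** For some $\beta>0$ and $\rho\in[0,1)$, an infinitely deep network of the given architecture has training loss at most $\beta\rho^k$ at every depth $k$.

Under this assumption, the main theorem of [19] states that every $\delta$-suboptimal network satisfies

$$
V\le\bar V:=\frac{\beta}{1-\rho}+\frac\beta\gamma,\qquad \#\mathcal Q_\varepsilon\le\frac{\bar V}{\varepsilon}+\frac{\delta}{\gamma\varepsilon}. \tag{2}
$$

We control a quantity that involves no loss level.

**Definition 2.2 (Entry index).** The entry index of a $\delta$-suboptimal network is

$$
\kappa=\min\Big\{j\ge0:\ \sum_{l>j}\omega_lL_l\le\delta\Big\}.
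$$

Each exit in $\mathcal Q_\varepsilon$ costs more than $\gamma\varepsilon$. Applying this to all exits, or only to those after exit $\kappa$, gives

$$
\#\mathcal Q_\varepsilon\le\min\Big\{\frac V\varepsilon,\ \kappa\Big\}+\frac{\delta}{\gamma\varepsilon}. \tag{3}
$$

## 3 Finite-Depth Turnpikes for Early-Exiting

### 3.1 Reaching the Turnpike

For $d\ge C+2$, define

$$
q=\lceil d/2\rceil\,\min\{d-C-1,\lfloor d/4\rfloor\},\qquad K(v)=8\sqrt{vD/q}+4\log(1+2vD)+5 .
$$

Since $d-C-1\ge(d-C)/2$ and $\lfloor d/4\rfloor\ge d/7$, we have $d(d-C)/14\le q\le d^2$.

**Theorem 3.1 (Finite-depth loss turnpike).** *Consider the ResNet (1) with $d\ge C+2$ on any consistent dataset, with any depth, exit placement and $\gamma\in(0,1]$. Let*

$$
K=K\big(\min\{V,\ (4+3D/q)\log C\}\big).
$$

*Then every $\delta$-suboptimal network has $\kappa\le K$. Consequently, for all $\varepsilon>0$,*

$$
\sum_{j>K}\omega_jL_j\le\delta,\qquad \#\mathcal Q_\varepsilon\le\min\Big\{\frac V\varepsilon,\ K\Big\}+\frac{\delta}{\gamma\varepsilon}.
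$$

*The same holds for GELU, SiLU and softplus activations.*

*Proof sketch.* Three blocks can correct $q$ inputs while leaving all other logits unchanged. By (F1), the mistakes at exit $j$ can therefore be removed in $O(1+DL_j/q)$ blocks, each costing at most about $L_j$. Near-optimality bounds the remaining cost by $O(L_j+DL_j^2/q)$, apart from $\delta$. This inequality exhausts the remaining cost in $K$ steps. Appendix A gives the full proof. ∎

To read the bound, let $d\ge2C$ and use $\log(1+2vD)\le\log(2q)+\sqrt{vD/q}$. Then

$$
K=O\Big(\frac{\sqrt{VD}}{d}+\log d\Big)\qquad\text{and}\qquad K=O\Big(\frac{D\sqrt{\log C}}{d^2}+\log d\Big).
$$

The second estimate is independent of $N$ without any reachability assumption. Under Assumption 2.1 we have $V\le\bar V$, so the theorem contains (2) for this architecture and caps its first term.

A weaker cap holds for arbitrary backbones, including convolutional ones.

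**Proposition 3.2 (Arbitrary backbones).** *In any architecture whose exits each end in a separately parametrized linear layer, every $\delta$-suboptimal network satisfies $\#\mathcal Q_\varepsilon\le V/\max\{\varepsilon,\lambda\}+\delta/(\gamma\varepsilon)$.*

### 3.2 Exiting the Turnpike

At inference, a sample leaves at the first exit where its uncertainty is at most a threshold $\vartheta>0$. Write $\hat p_{\max}$ for its largest softmax probability.

**Corollary 3.3 (Bounded and correct exiting).** *In the setting of Theorem 3.1, each training sample has $1-\hat p_{\max}>\vartheta$ at no more than $K+D\delta/(\gamma\vartheta)$ exits. Its entropy exceeds $\vartheta$ at no more than $K+2CD\delta/(\gamma\vartheta^2)$ exits. If $\vartheta<e^{-D(V+\delta/\gamma)}$, every exit with $1-\hat p_{\max}\le\vartheta$ classifies the sample correctly.*

Thus, for sufficiently small $\delta$, all training samples leave by exit $K+1$, and those that leave early are classified correctly. The corresponding proof in [19] gives a bound of order $D\bar Ve^{D\bar V}$ as $\delta\to0$.

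## 4 Sharpness and Extensions

### 4.1 Can the Bound Be Improved?

One might expect a trained network to inherit the exponential decay in Assumption 2.1, with constants depending only on $\beta$, $\rho$ and $\gamma$. The next result shows that it does not, however accurately it is trained.

**Theorem 4.1 (Slow entry into the turnpike).** *Let $C=2$ and $d\ge6$, and let $P,H$ be integers with $600\le P\le H\le\sqrt{PD}/(1200d)$. There is a dataset of $D$ distinct points in $\mathbb R^{d+1}$ with the following properties.*

1. *A ResNet (1) of width $d-2$ and depth $5000P$ separates it. Assumption 2.1 holds at width $d$ with $\beta=2$ and $\rho=e^{-1/(5000P)}$.*
2. *Let $N\ge760H$, with an exit at every depth, and let $\delta\le\gamma P/100$. Then every $\delta$-suboptimal ResNet (1) of width $d$ has*
$$
L_j>\frac{P}{2\cdot10^6\,H},\qquad j=1,\dots,H.
$$

*Proof sketch.* The embedding $E$ must discard one input direction. We arrange the data so that most samples become hard unless the discarded direction is the one that reveals the labels of a small minority. Near-optimal networks therefore sacrifice the minority. They must then memorize it, which takes $H$ blocks by a dimension count. Appendix B gives the full proof. ∎

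**Corollary 4.2 (Worst-case size of $\mathcal Q_\varepsilon$).** *Let $C=2$, $d\ge6$, $P\ge\max\{600,1/\gamma\}$, $D\ge1200^2Pd^2$, $0<\varepsilon\le5\cdot10^{-7}$ and $\delta>0$. Consider all datasets of size $D$ satisfying Assumption 2.1 with the constants of Theorem 4.1, so that $\bar V\asymp P$. The supremum of $\#\mathcal Q_\varepsilon$ over these datasets, all depths and placements, and all $\delta$-suboptimal ResNets (1) of width $d$ is*

$$
\Theta\Big(\min\Big\{\frac{\bar V}{\varepsilon},\ \frac{\sqrt{\bar VD}}{d}\Big\}+\frac{\delta}{\gamma\varepsilon}\Big)+O(\log d),
$$

*with absolute implied constants.*

### 4.2 When Is the Turnpike Exponential?

The obstruction above is lost input information. It disappears under *input injection*, where the blocks in (1) are replaced by

$$
x_{k+1}=x_k+W_k\,\sigma(A_kx_k+B_kx+b_k). \tag{4}
$$

Write $\log_+t=\max\{0,\log t\}$.

**Theorem 4.3 (Exponential loss turnpike).** *Let $d>C$, and suppose that some network (4) of width $d-C$ and depth $P$ separates the data. Then every $\delta$-suboptimal network (4) of width $d$ satisfies*

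$$
\sum_{l>j}\omega_lL_l\le\gamma P\log C\cdot e^{-j/(P+1)}+\delta\qquad\text{whenever }k_j\le N-P-1.
$$

*Moreover,*

$$
\#\mathcal Q_\varepsilon\le(P+1)\Big(1+\log_+\frac{\log C}{\varepsilon}\Big)+\frac\delta{\gamma\varepsilon},\qquad \kappa\le(P+1)\big(1+\log(D\log_2C)\big).
$$

On the datasets of Theorem 4.1 with the largest admissible $H$, and for small $\delta$, injection lowers the entry index from $\Omega(\sqrt{PD}/d)$ to $O(P\log D)$.

### 4.3 Does the Turnpike Extend to Test Data?

An early entry confines the exit classifier to a small function class, however deep the backbone is.

**Corollary 4.4 (Test error at the turnpike).** *Let $C=2$ and $d\ge3$. Draw the samples independently from a distribution whose samples are almost surely fitted by a fixed network (4) of width $d-2$ and depth $P$. Put $k_*=\lceil(P+1)(1+\log D)\rceil$ and $\bar d=d+d_{\rm in}$.*

*With probability at least $1-\eta$, every $\delta$-suboptimal network (4) of width $d$ and any depth $N\ge k_*$, with exits at all depths, has test error at depth $k_*$ at most*

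$$
\frac{3\delta}{\gamma}+O\Big(\frac{k_*^2\,\bar d^{\,2}\log(k_*\bar d)\log(2D)+\log(4/\eta)}{D}\Big).
$$

## 5 Related Work

**Early-exit neural networks.** The closest work is [19], whose objective and loss turnpike we adopt. The correctness argument in Corollary 3.3 is also theirs. Huang et al. [14] observed empirically that early classifiers can harm later ones and that dense connections reduce the harm. Theorems 4.1 and 4.3 give a rigorous instance of this effect. Guo et al. [13] bound the generalization gap of early-exit networks through the distribution of exit depths. Corollary 4.4 instead derives a sufficient depth from the training objective.

**Optimal control for deep learning.** Turnpikes for ResNet training were studied in [9, 17, 18]. For neural ODEs, Esteve-Yagüe et al. [8] prove exponential estimates for tracking costs with finite targets. Gugat [12] obtains a finite-time turnpike from a nonsmooth tracking term. Esteve-Yagüe and Geshkovski [7] obtain a stopping time from an $\ell^1$ penalty, although for cross-entropy their bound on it grows with the horizon. These continuous-time problems penalize the controls and so differ from ours. Bounding the remaining cost by the current stage cost is a standard device in predictive control [11], and our square-root potential follows finite-time Lyapunov theory [2].

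**Memorization.** Fitting order $d^2$ points with a bounded number of layers of width $d$ is known [5, 23], and Lemma A.2 adapts that idea. The lemma must additionally start from an arbitrary trained prefix and keep every intermediate loss under control. Lemma B.1 is a version of Sontag's dimension argument [21]; see Siegel [20] for a quantitative form. Those lower bounds concern data that no small network fits. In Theorem 4.1 a small network does fit the data, and joint training provably avoids it.

## 6 Conclusion

Jointly trained fully connected ResNets reach their loss turnpike after a number of exits bounded independently of the depth, the loss level and the optimization error. The rate $1/\varepsilon$ describes the worst case only down to $\varepsilon\asymp d\sqrt{\bar V/D}$, apart from the contribution of the optimization error. With input injection, the dependence on $\varepsilon$ becomes logarithmic. Extending these results to weight decay and to networks found by gradient descent remains open.

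## Overview of Appendix

- Appendix A: proofs for Section 3
- Appendix B: proofs of the lower bounds
- Appendix C: proofs for input injection
- Appendix D: scope and limitations

## A Finite-Depth Turnpike Analysis

### A.1 Optimality at Every Exit

This subsection applies to both (1) and (4). Fix a $\delta$-suboptimal network and define the excess remaining cost

$$
U_j=\frac1\gamma\Big(\sum_{l\ge j}\omega_lL_l-\delta\Big),\qquad j=1,\dots,n+1.
$$

Then $U_1\le V$, and $U_{j+1}=U_j-L_j$ for $j<n$. Moreover, $U_j>0$ if and only if $j\le\kappa$.

Call exit $j$ *$R$-repairable* if, for every $\eta>0$, there is a network of depth $k_j+R$ such that:

- its loss at depth $k_l$ is at most $L_l+\eta$ for each $l<j$;
- its losses at depths $k_j,\dots,k_j+R-1$ are at most $L_j+\eta$;
- its output at depth $k_j+R$ separates.

**Lemma A.1 (Remaining cost).** *If exit $j$ is $R$-repairable and $k_j+R\le N$, then $U_j\le RL_j$. Furthermore,*

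$$
L_j\ge\lambda\ \ (j\le\kappa),\qquad U_j>\lambda\ \ (j<\kappa),\qquad\sum_{j<\kappa}L_j\le V. \tag{5}
$$

*Proof.* Extend the repaired network to depth $N$ by blocks with $W_k=0$. From depth $k_j+R$ onward, use a large multiple of the separating head. By (F2), these exits have arbitrarily small total cost, and they include the final one. At most $R$ exits lie at depths $k_j,\dots,k_j+R-1$. Letting $\eta\to0$ gives

$$
J_N(\mathbf w)-\delta\le\inf J_N\le\gamma\sum_{l<j}L_l+\gamma RL_j,
$$

which is $U_j\le RL_j$.

A separating exit is $0$-repairable, so it has $U_j\le0$. Hence no exit $j\le\kappa$ separates, and (F1) gives $L_j\ge\lambda$. The other two claims follow from $U_j=U_\kappa+\sum_{l=j}^{\kappa-1}L_l$ and $U_\kappa>0$. ∎

### A.2 Repairing an Exit

**Lemma A.2 (Repair without increasing the loss).** *Let $d\ge C+2$ and $\eta>0$. Suppose that a network (1) of depth $k$ has final loss $L$ and leaves at most $m$ distinct inputs unfitted. After a perturbation that changes each of its losses by less than $\eta$, one can append $R=1+3\lceil m/q\rceil$ blocks so that all losses at depths $k,\dots,k+R$ are below $L+\eta$ and the last output separates.*

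*Proof.* **Step 1: distinct states.** Fix two distinct training inputs $x,x'$, and an activation pattern for each. With the patterns frozen, $x_k-x_k'$ is a polynomial map of the parameters. It is not identically zero, since it equals $E(x-x')$ when all $W_l$ vanish. Its zero set therefore has measure zero.

There are finitely many pairs and patterns. Hence an arbitrarily small perturbation makes the states of distinct inputs distinct at depth $k$, and gives $T_k$ rank $C$. By continuity, fitted samples stay fitted and all losses change by less than $\eta$.

We use this head at all subsequent depths. The class of residual blocks is invariant under invertible linear changes of the state coordinates. We may therefore assume that the logits are the first $C$ coordinates.

**Step 2: tags.** Choose an affine function of the state whose values on the distinct training states are at least $C+1$ and differ pairwise by at least $C+1$. Call its value $t$ the *tag* of the input.

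The first appended block writes $t$ into coordinate $C+1$ and zero into coordinates $C+2,\dots,d$. This amounts to adding $d-C$ affine functions. On a finite set, an affine function $g$ equals $\sigma(g+M)-\sigma(M)$ for large $M$, so $d-C+1\le d$ neurons suffice.

Let $p=\min\{d-C-1,\lfloor d/4\rfloor\}$, and call $p$ of the zeroed coordinates $u_1,\dots,u_p$.

**Step 3: three blocks correct $q$ inputs.** Select at most $q=\lceil d/2\rceil p$ inputs and sort them by tag. Split them into at most $\lceil d/2\rceil$ consecutive groups of size at most $p$. Partition the sorted list of all tags into consecutive runs, each containing exactly one group.

*First block.* Suppose that the $l$-th member of a group has tag $t^*$ and label $y^*$. On the run of that group, set $u_l=t^*-y^*\ge0$. If the group has no $l$-th member, set $u_l=0$ there.

Each $u_l$ is constant on each run. All of them are thus linear combinations of one constant neuron and one two-neuron ramp in each gap between runs. This uses at most $2\lceil d/2\rceil-1\le d$ neurons.

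*Second block.* The function

$$
\psi(s)=\sigma(s)-(C+1)\sigma(s-C)+C\sigma(s-C-1)
$$

equals $s$ on $[0,C]$ and vanishes outside $(0,C+1)$. By the choice of tags, $\psi(t-u_l)$ equals the label on the $l$-th member of each group, and it vanishes on every other input.

The block subtracts $\sigma(u_l)=u_l$ from each $u_l$ and adds $\sum_l\psi(t-u_l)$ to $u_1$. This uses $4p\le d$ neurons. Afterwards, $u_1$ is the label on selected inputs and zero on the others, while $u_2,\dots,u_p$ vanish.

*Third block.* Every function on $\{0,\dots,C\}$ that vanishes at $0$ is a linear combination of the $C$ functions $\sigma(\cdot-r)$, $r=0,\dots,C-1$. One block can therefore reset $u_1$ to zero and add a large constant to the correct logit of each selected input.

The selected inputs are now fitted. No other logit has changed, no loss has increased, and the tags are intact. Repeating Step 3 at most $\lceil m/q\rceil$ times, and padding with zero blocks, proves the lemma. ∎

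The lemma also holds when the activation $\varphi$ is GELU, SiLU or softplus. Step 1 applies because $x_k-x_k'$ is then a nonzero real-analytic map of the parameters. In the appended blocks, replace the ReLU by $\varphi(M\,\cdot)/M$, which converges to it uniformly as $M\to\infty$. The conclusions are finitely many strict inequalities, so they persist for large $M$.

### A.3 Proof of Theorem 3.1

We first show that $\kappa\le K(V)$. We may assume $\kappa\ge3$. Put $\chi=3/(q\lambda)$. By (F1) and Lemma A.2, exit $j$ is $R_j$-repairable for some $R_j\le4+\chi L_j$. We split the indices $j\le\kappa-2$ into two sets.

**Indices with $k_j+R_j\le N$.** Lemma A.1 gives

$$
U_j\le4L_j+\chi L_j^2. \tag{6}
$$

The function $\Phi(U)=2\sqrt{\chi U}+4\log U$ is increasing and concave. Hence

$$
\Phi(U_j)-\Phi(U_{j+1})\ge L_j\Phi'(U_j)=s+r,\qquad s=L_j\sqrt{\chi/U_j},\quad r=4L_j/U_j.
$$

Inequality (6) says that $s^2+r\ge1$, which implies $s+r\ge1$. The sequence $\Phi(U_j)$ is nonincreasing, and (5) gives $\lambda<U_{\kappa-1}\le U_1\le V$. The number of these indices is therefore at most

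$$
\Phi(V)-\Phi(\lambda)\le2\sqrt{\chi V}+4\log(V/\lambda).
$$

**Indices with $k_j+R_j>N$.** Here $n-j\le N-k_j<4+\chi L_j$. The numbers $n-j$ are distinct integers, each at least $2$. If there are $h$ such indices, (5) gives

$$
\chi V\ge\sum_{i=2}^{h+1}(i-4)_+\ge\tfrac12(h-3)_+^2.
$$

Thus $h\le3+\sqrt{2\chi V}$.

Adding both counts and the last two indices yields

$$
\kappa\le5+(2+\sqrt2)\sqrt{\chi V}+4\log(V/\lambda)\le K(V),
$$

because $(2+\sqrt2)\sqrt{3/\log2}<8$ and $1/\lambda<2D$.

It remains to show that $\kappa\le K(V_0)$, where $V_0=(4+3D/q)\log C$. Lemma A.2 with $k=0$ provides a separating network of depth $R_0\le4+3D/q$.

If $N\ge R_0$, use zero heads before depth $R_0$, each with loss $\log C$. Use zero blocks and scaled heads afterwards. This gives $V\le V_0$, and so $\kappa\le K(V_0)$.

If $N<R_0$, then $\kappa\le n\le R_0\le K(V_0)$, since $8\sqrt{V_0D/q}\ge3D/q$.

The two displayed conclusions now follow from Definition 2.2 and (3). ∎

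### A.4 Proofs of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* For $\varepsilon\ge\lambda$, use (3). Suppose $\varepsilon<\lambda$, and let $\delta_1$ be the total weighted loss of the separating exits. Scaling their last layers shows that $\inf J_N\le J_N(\mathbf w)-\delta_1$, so $\delta_1\le\delta$. Every other exit costs at least $\gamma\lambda$. Hence

$$
\#\mathcal Q_\varepsilon\le\frac{\gamma V+\delta-\delta_1}{\gamma\lambda}+\frac{\delta_1}{\gamma\varepsilon}\le\frac V\lambda+\frac{\delta}{\gamma\varepsilon}.\qquad∎
$$

*Proof of Corollary 3.3.* Fix a sample with label $y$, and let $\hat p$ be its softmax vector at exit $j$. With $s=1-\hat p_y$, we have

$$
1-\hat p_{\max}\le s\le-\log\hat p_y\le DL_j.
$$

Use $-t\log t\le1-t$ for the label class and $-t\log t\le\sqrt t$ for the others. By Cauchy–Schwarz, the entropy is at most $s+\sqrt{(C-1)s}\le\sqrt{2Cs}$. The two counts follow from Theorem 3.1 with $\varepsilon=\vartheta/D$ and $\varepsilon=\vartheta^2/(2CD)$.

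If the sample is unfitted and $1-\hat p_{\max}\le\vartheta$, then $\hat p_y\le\vartheta$. This gives $\log(1/\vartheta)\le DL_j\le D(V+\delta/\gamma)$, which the stated threshold excludes. ∎

## B Lower Bound Analysis

For two classes, the prediction at depth $k$ is determined by the logit difference $F_\theta:\mathbb R^{d+1}\to\mathbb R$. The map $(\theta,x)\mapsto F_\theta(x)$ is semialgebraic. The number of parameters in $\theta$ is

$$
s_k=d(d+1)+k(2d^2+d)+d\le3(k+1)d^2.
$$

### B.1 Decision Boundaries Miss Generic Points

We use the following standard facts about semialgebraic sets ([3, Chapter 2]; [6, Chapter 4]).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- Projection and closure do not increase dimension.
- The boundary of a semialgebraic subset of $\mathbb R^d$ has dimension at most $d-1$.
- A semialgebraic set whose fibers over $\mathbb R^s$ have dimension at most $e$ has dimension at most $s+e$.

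**Lemma B.1 (Generic base points).** *Let $\Pi^i\subset\mathbb R^{d+1}$ be finitely many affine hyperplanes, with repetitions allowed, and let $O^i\subset\Pi^i$ be nonempty and relatively open. Fix $H$. There are distinct points $z_i\in O^i$ and $r>0$ with the following property. For every $k<H$ and every depth-$k$ function $F_\theta$, at most $s_k$ of the sets $\Pi^i\cap B(z_i,r)$ contain both a point with $F_\theta>0$ and a point with $F_\theta<0$.*

*Proof.* Let $\Gamma^i_\theta$ be the boundary in $\Pi^i$ of $\{x\in\Pi^i:F_\theta(x)>0\}$. For an index set $I$ of size $s_k+1$, define

$$
Z_{k,I}=\{(z_i)_{i\in I}:\ \text{for some }\theta,\ z_i\in\Gamma_\theta^i\text{ for all }i\in I\}.
$$

By the facts above, its closure has dimension at most

$$
s_k+(s_k+1)(d-1)=(s_k+1)d-1.
$$

It is therefore a null set in $\prod_{i\in I}\Pi^i$.

Choose distinct $z_i\in O^i$ whose subtuples avoid these finitely many closed null sets. For small $r>0$, the subtuples still avoid them after each point is moved by less than $r$. If $F_\theta$ takes both signs on the convex set $\Pi^i\cap B(z_i,r)$, that set meets $\Gamma^i_\theta$. This cannot happen for $s_k+1$ indices. ∎

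### B.2 Proof of Theorem 4.1

**Step 1: hyperplanes.** Write $x=(\xi,u,v)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. Choose unit vectors $a_1,\dots,a_{2d}\in\mathbb R^{d-1}$ such that any $d$ of the vectors $(1,a_l)$ are linearly independent. They can be chosen one at a time, because finitely many affine hyperplanes do not cover the sphere.

Fix $c<1$ with $c>\langle a_l,a_{l'}\rangle$ for all $l\ne l'$. Define

$$
G(x)=\xi+\sum_{l=1}^{2d}\sigma(\langle a_l,u\rangle-c),\qquad \Pi_0=\{v=0\},\qquad\Pi_l=\{\xi+\langle a_l,u\rangle=c\}.
$$

Let $O_0=\Pi_0\cap\{\xi>2\}$. For $l\ge1$, let $O_l$ be the part of $\Pi_l$ where $\langle a_l,u\rangle>c>\langle a_{l'},u\rangle$ for all $l'\ne l$. These sets are nonempty and relatively open. We have $G>2$ on $O_0$, and $G=0$ on every other $O_l$.

Let $\mathbf n_l$ be a unit normal of $\Pi_l$. Call a unit vector $\nu$ *transversal* to $\Pi_l$ if $|\langle\nu,\mathbf n_l\rangle|\ge\alpha$. For some $\alpha>0$, the following holds:

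$$
\text{every unit vector is transversal to }\Pi_0\text{ or to at least }d+1\text{ of }\Pi_1,\dots,\Pi_{2d}. \tag{7}
$$

Otherwise, compactness would give a unit vector orthogonal to $\mathbf n_0$ and to $d$ other normals. This is impossible, since those $d+1$ normals form a basis.

**Step 2: the dataset.** Apply Lemma B.1 to choose $6Pd$ *heavy* base points in each of $O_1,\dots,O_{2d}$, together with $6Hd^2$ *light* base points in $O_0$. Choose $\tau\in(0,1)$ such that $2\tau(1+1/\alpha)<r$ and the base points are more than $4\tau$ apart.

A heavy base point $z$ gives the two inputs $z\pm\tau e_1$. A light one gives $z\pm\tau e_{d+1}$. In both cases the sign is the label, and a positive logit difference predicts $+$. There are $24Pd^2$ heavy inputs and $12Hd^2$ light inputs.

Repeat each light input $\mu=\lfloor PD/(1200Hd)^2\rfloor\ge1$ times. The fraction $\zeta=12Hd^2\mu/D$ of light samples satisfies

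$$
\frac{P}{240000\,H}\le\zeta\le\frac{P}{120000\,H}. \tag{8}
$$

At least $D/2$ samples remain. Distribute them as evenly as possible among the heavy inputs. Since $D\ge1200^2Pd^2$, each heavy input occurs at least $D/(96Pd^2)$ times. We remove the repetitions in Step 5.

**Step 3: a shallow separating network.** At width $d-2$, choose $E$ and $T_0$ so that the logit difference is $v$. This output fits all light inputs. At this width $q\ge(d-2)(d-4)/14\ge d^2/63$. Lemma A.2 therefore repairs the heavy inputs within

$$
1+3\cdot24\cdot63\,P\le5000P
$$

blocks.

**Step 4: a network with small joint cost.** At width $d$, take $Ex=(\xi,u)$. Two blocks write $G(x)$ into the first coordinate. A third block applies

$$
t\mapsto t-2\sigma(t-1)+\sigma(t-2)
$$

to that coordinate. The result is $\pm\tau$ on heavy inputs, according to their label, and zero on light inputs.

Use zero heads at depths $0,1,2$. At depth $3$, let the logit difference be a large multiple of the first coordinate. This output fits all heavy inputs and has loss below $0.7\zeta$, since $\log2<0.7$.

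Now $q\ge d^2/21$, so Lemma A.2 repairs the light inputs within $1+3\cdot12\cdot21H\le757H$ further blocks. With $\eta$ small, all of their losses are below $0.7\zeta$. The network separates by depth $760H$. By (8) and $P\ge600$, its losses before the separating output sum to less than

$$
3+600H\zeta\le P/100.
$$

**Step 5: distinct inputs.** The separation and cost bounds in Steps 3 and 4 are finitely many strict inequalities for two fixed networks. They survive a sufficiently small perturbation of the samples. Choose one that makes all $D$ inputs distinct and moves each by less than $\tau$. Every sample is then within $2\tau$ of its base point.

Pad the network of Step 3 to width $d$, and extend it by zero blocks. Use zero heads before depth $5000P$ and suitably scaled separating heads from then on. Since $\log2<2/e$, this proves part 1.

Extending the network of Step 4 by zero blocks and scaled heads gives $V\le P/100$ for $N\ge760H$. Every network in part 2 therefore satisfies

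$$
J_N(\mathbf w)\le\gamma P/50. \tag{9}
$$

**Step 6: the discarded direction.** Fix such a network. Its embedding $E:\mathbb R^{d+1}\to\mathbb R^d$ has a unit kernel vector $\nu$. All its outputs are invariant under translation along $\nu$.

Suppose that $\nu$ is transversal to $\Pi_l$, and let $z$ be a base point chosen in $O_l$. Each sample $x$ attached to $z$ has the same outputs as

$$
x-\frac{\langle x-z,\mathbf n_l\rangle}{\langle\nu,\mathbf n_l\rangle}\,\nu\ \in\ \Pi_l\cap B(z,r).
$$

By Lemma B.1, the output at depth $k<H$ fits samples of both labels at no more than $s_k$ such base points in total. At each of the others, all samples of one label are unfitted.

Assume that $\nu$ is transversal to at least $d+1$ of $\Pi_1,\dots,\Pi_{2d}$. These hyperplanes carry at least $6Pd^2$ heavy base points. For $k<P$ we have $s_k\le3Pd^2$, so by (F1) the loss at depth $k$ is at least

$$
3Pd^2\cdot\frac{\log2}{96Pd^2}=\frac{\log2}{32}>\frac1{50}.
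$$

Summing over $k<P$ contradicts (9).

By (7), $\nu$ is thus transversal to $\Pi_0$. For $k<H$ we have $s_k\le3Hd^2$. At least $3Hd^2$ light base points then have $\mu$ unfitted samples each. By (8), the loss at depth $k$ is at least

$$
\frac{3Hd^2\mu\log2}{D}=\frac{\zeta\log2}{4}>\frac{P}{2\cdot10^6H}.
$$

This proves part 2. ∎

### B.3 Proof of Corollary 4.2

The upper bound follows from Theorem 3.1 and $V\le\bar V$.

For the lower bound, apply Theorem 4.1 with

$$
H=\Big\lfloor\min\Big\{\frac{P}{2\cdot10^6\varepsilon},\ \frac{\sqrt{PD}}{1200d}\Big\}\Big\rfloor\ge P.
$$

A $\min\{\delta,\gamma P/100\}$-suboptimal network as in part 2 has $\#\mathcal Q_\varepsilon\ge H$.

On the same dataset, take a very deep $\delta'$-suboptimal network with exits at all depths, where $0<\delta'<\min\{\delta/2,\gamma\lambda\}$. By Theorem 3.1 and (F1), all but a bounded number of its exits separate. Rescale $\lfloor\delta/(4\gamma\varepsilon)\rfloor$ separating intermediate heads so that each has loss $2\varepsilon$. This is possible by continuity, since the loss is $\log2$ at scale zero and tends to zero at large scales.

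The objective rises by at most $\delta/2$. The new network is thus $\delta$-suboptimal and has $\#\mathcal Q_\varepsilon\ge\lfloor\delta/(4\gamma\varepsilon)\rfloor$. The larger of the two lower bounds has the claimed order. ∎

## C Analysis of Input Injection

*Proof of Theorem 4.3.* We claim that every exit $j$ is $(P+1)$-repairable. Choose state coordinates whose last $d-C$ basis vectors lie in $\ker T_{k_j}$. One block overwrites these coordinates with the embedding of the separating network. As in Step 2 of Lemma A.2, this needs $d-C+1$ neurons, because the block can read $x$.

The next $P$ blocks run the separating network in these coordinates. The old head gives unchanged logits throughout, and at the last depth we use the separating head. This proves the claim.

For $k_j\le N-P-1$, Lemma A.1 now gives $U_j\le(P+1)L_j$. Hence

$$
U_{j+1}\le\Big(1-\frac1{P+1}\Big)U_j.
$$

If $N\ge P$, running the separating network from the start, with zero heads before depth $P$, gives $U_1\le V\le P\log C$. Iteration proves the exponential estimate.

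Put $j_0=\lceil(P+1)\log_+((\log C)/\varepsilon)\rceil$. If $n\le j_0+P$, then $\#\mathcal Q_\varepsilon$ and $\kappa$ are both at most $j_0+P$. Otherwise $N\ge P$, and $k_j\le N-P-1$ for all $j\le j_0$. Thus $U_{j_0+1}\le P\varepsilon$, which gives

$$
\#\mathcal Q_\varepsilon\le j_0+P+\frac{\delta}{\gamma\varepsilon}.
$$

To bound $\kappa$ in this second case, take $\varepsilon=\lambda$. If $\kappa>j_0$, then (5) gives

$$
(\kappa-1-j_0)\lambda<U_{j_0+1}\le P\lambda,
$$

so $\kappa\le j_0+P$. Both stated bounds follow from $j_0+P\le(P+1)\big(1+\log_+((\log C)/\varepsilon)\big)$. ∎

*Proof of Corollary 4.4.* Almost surely, Theorem 4.3 applies and gives $\kappa\le k_*$. The exit at depth $k_*$ has index $k_*+1$, so its loss is at most $\delta/\gamma$. By (F1), its training error is at most $\delta/(\gamma\log2)$.

This exit is a feedforward ReLU network with $k_*$ hidden layers of width $3d+2d_{\rm in}$, since $x_k$ and $x$ can be carried by their positive and negative parts. ReLU networks with $S$ parameters and $k$ layers have VC dimension $O(Sk\log S)$ [1]. The possible classifiers at this exit therefore have VC dimension

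$$
h=O\big(k_*^2\,\bar d^{\,2}\log(k_*\bar d)\big),
$$

independently of $N$.

We apply the relative Vapnik–Chervonenkis inequality [4, Section 5.1]. With probability at least $1-\eta$, every classifier in a class of VC dimension $h$ satisfies

$$
\text{test error}\le2\cdot\text{training error}+O\Big(\frac{h\log(2D)+\log(4/\eta)}{D}\Big).
$$

Since $2/\log2<3$, the claim follows. ∎

## D Scope and Limitations

As in [19], our results concern near-global minimizers of an objective without weight decay. The comparison networks may have very large weights, and each exit has its own head. The sharp bounds are for fully connected ResNets; for other backbones we prove only Proposition 3.2. In Corollary 3.3, obtaining both correctness and the exit bound $K+1$ requires $\delta<\gamma\vartheta/D$, which is exponentially small.

The lower bound uses two classes, an input dimension above the width, and very close inputs with opposite labels. Well-separated data can be memorized faster [10] and may allow earlier entry. We do not know whether the additive $\log d$ is necessary. The test guarantee requires input injection and realizable data, and it concerns the exit at depth $k_*$.
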